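# A Short Proof of the Loop Formula Theorem for Fuzzy Answer Set Programs with T-norm Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuzzy answer set programming combines the stable model semantics with truth degrees in $[0,1]$. For finite programs whose rule bodies are built with t-norms, Janssen, Schockaert, Vermeir and De Cock showed that the answer sets are exactly the models of the completion that satisfy all loop formulas. Their proof uses one construction to turn a violated loop into an unfounded set, and another to turn an unfounded set into a violated loop. We replace both by one short lemma: in a model of the completion, a minimal set of atoms whose loop formula fails is at once unfounded and a loop. The resulting proof covers the full theorem and needs no fixpoints, no decomposition into strongly connected components and no result from Boolean answer set programming.

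## 1 Introduction

Answer set programming (ASP) represents the solutions of a problem by the stable models of a logic program (Gelfond and Lifschitz 1988). Fuzzy answer set programming (FASP) lets atoms take degrees in $[0,1]$, so that continuous problems can be described in the same style (Van Nieuwenborgh et al. 2007).

One way to compute classical answer sets rests on the theorem of Lin and Zhao (2004): they are the models of the program's completion that satisfy a *loop formula* for each loop of positive dependencies. This theorem underlies the solver ASSAT. Janssen et al. (2012, Propositions 4 and 5) established its fuzzy counterpart.

**Theorem 1 (Janssen et al. 2012).** *Let $P$ be a finite FASP program whose heads are atoms or constants, and whose bodies are left-continuous t-norms of atoms, constants and negated atoms. An interpretation $I$ is an answer set of $P$ iff $I\models comp(P)\cup\mathbb{LF}(P)$.*

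Here $comp(P)$ is the completion and $\mathbb{LF}(P)$ the set of loop formulas. Different rules may use different t-norms, and the negators are arbitrary.

The aim of this paper is a simpler proof of Theorem 1. In the Boolean case, a nonempty set of true atoms is unfounded exactly when its loop formula fails (Lee 2005). This is false in FASP, because unfoundedness compares a rule's body with its own head, whereas a loop formula compares it with the largest degree in the set. The original proof bridges this gap separately in each direction. We show that the gap disappears for *minimal* sets, whose Boolean theory is due to Gebser et al. (2011). The contributions are the following.

1. We show that a minimal set violating its loop formula has constant truth degree and is strongly connected. One argument gives both properties, and both directions of Theorem 1 then follow in a few lines.
2. For the same class of programs, we derive the two further facts needed by the fuzzy ASSAT procedure. These are the fixpoint characterization of answer sets among the models of the program, and the location of a violated loop.

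Sections 2 and 3 fix the notation for fuzzy logic and FASP, and Section 4 recalls the completion. Section 5 contains the proofs, which Section 6 illustrates. Section 7 compares the argument with the original one and explains the role of t-norms. Sections 8 and 9 give related work and conclusions.

## 2 Preliminaries

A **negator** is a decreasing map $\mathcal N:[0,1]\to[0,1]$ with $\mathcal N(0)=1$ and $\mathcal N(1)=0$. A **t-norm** $\mathcal T$ is an increasing, commutative and associative operation on $[0,1]$ with unit $1$. It extends to any positive number of arguments. Monotonicity and the unit law give $\mathcal T(x_1,\dots,x_n)\le x_i$ for every $i$.

As in Janssen et al. (2012), t-norms are taken to be left-continuous. The **residual implicator** of $\mathcal T$ is $\mathcal I(x,y)=\sup\{z\mid\mathcal T(x,z)\le y\}$, and its **biresiduum** is $x\approx y=\mathcal T(\mathcal I(x,y),\mathcal I(y,x))$. They satisfy

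$$\mathcal I(x,y)=1\iff x\le y,\qquad\qquad (x\approx y)=1\iff x=y. \tag{1}$$

An **interpretation** $I$ maps atoms to $[0,1]$. It extends to formulas by evaluating the connectives, with each constant denoting itself. We write $I\models F$ if $I(F)=1$, and likewise for sets of formulas. The **support** of $I$ is $supp(I)=\{a\mid I(a)>0\}$. We write $J\subseteq I$ if $J(a)\le I(a)$ for all $a$, and put $(I\ominus J)(a)=\max(0,I(a)-J(a))$. Throughout, $\max\emptyset=0$.

The examples use $\mathcal T_m(x,y)=\min(x,y)$, $\mathcal T_p(x,y)=xy$, $\mathcal T_l(x,y)=\max(0,x+y-1)$ and $\mathcal N_l(x)=1-x$. They display degrees as superscripts.

## 3 Fuzzy Answer Set Programming

A **rule** has the form

$$r:\ a\leftarrow\mathcal T(b_1,\dots,b_n).$$

Its **head** $H(r)=a$ is an atom or a constant from $[0,1]$. Each $b_i$ is an atom, a constant, or $\mathcal N(c)$ for a negator $\mathcal N$ and an atom $c$. The right-hand side is the **body** $B(r)$, and $B^+(r)$ is the set of those $b_i$ that are atoms. A rule with a constant head is a **constraint**.

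A **FASP program** $P$ is a finite set of rules. Its set of atoms is $\mathcal B_P$, and $P_a$ is the set of its rules with head $a$. An interpretation $I:\mathcal B_P\to[0,1]$ is a **model** of $P$ if $I(B(r))\le I(H(r))$ for all $r\in P$. Since bodies are t-norms, every interpretation satisfies

$$I(B(r))\le I(b)\qquad\text{for all } b\in B^+(r). \tag{2}$$

**Definition 1 (Unfounded set, answer set; Van Nieuwenborgh et al. 2007).** A set $U\subseteq\mathcal B_P$ is **unfounded** w.r.t. $I$ if, for all $u\in U$ and $r\in P_u$, at least one of the following holds:

1. $B^+(r)\cap U\ne\emptyset$;
2. $I(B(r))<I(u)$;
3. $I(B(r))=0$.

An **answer set** of $P$ is a model $I$ such that no set unfounded w.r.t. $I$ meets $supp(I)$.

**Example 1.** Let $P_0$ consist of the rules

$$\begin{array}{lll}
r_1:\ a\leftarrow 0.4 & r_3:\ b\leftarrow a & r_5:\ c\leftarrow b\\
r_2:\ a\leftarrow\mathcal T_l(b,0.5)\qquad & r_4:\ b\leftarrow c\qquad & r_6:\ d\leftarrow\mathcal T_p(c,\mathcal N_l(a)).
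\end{array}$$

Both $I_1=\{a^{0.4},b^{0.4},c^{0.4},d^{0.24}\}$ and $I_2=\{a^{0.4},b^{0.8},c^{0.8},d^{0.48}\}$ are models. The set $\{b,c,d\}$ is unfounded w.r.t. $I_2$, since $r_3$ meets condition 2 and $r_4,r_5,r_6$ meet condition 1. So $I_2$ is not an answer set.

## 4 Completion of FASP programs

**Definition 2 (Completion; Janssen et al. 2012).** The theory $comp(P)$ consists of the formula $a\approx\max\{B(r)\mid r\in P_a\}$ for each $a\in\mathcal B_P$, and the formula $\mathcal I_r(B(r),H(r))$ for each constraint $r$. Here $\mathcal I_r$ is the residual implicator of the t-norm of $r$.

By (1), $I\models comp(P)$ iff $I$ is a model of $P$ and

$$I(a)\le\max_{r\in P_a}I(B(r))\qquad\text{for all } a\in\mathcal B_P. \tag{3}$$

**Definition 3 (Loop).** The **positive dependency graph** of $P$ has vertex set $\mathcal B_P$, and an edge from $a$ to $b$ whenever $b\in B^+(r)$ for some $r\in P_a$. A path is **inside** $X$ if all its vertices belong to $X$. A nonempty set $L\subseteq\mathcal B_P$ is a **loop** if, for all $a,b\in L$, there is a path of positive length from $a$ to $b$ inside $L$.

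**Example 2.** The loops of $P_0$ are $\{a,b\}$, $\{b,c\}$ and $\{a,b,c\}$. Both $I_1$ and $I_2$ satisfy $comp(P_0)$, so the completion alone does not determine the answer sets.

## 5 Loop Formulas

We use the loop formulas of Janssen et al. (2012), but attach one to every set of atoms, as Lee (2005) does in the Boolean case. For $X\subseteq\mathcal B_P$, let

$$R^-_P(X)=\{r\in P\mid H(r)\in X,\ B^+(r)\cap X=\emptyset\}.$$

**Definition 4 (Loop formula).** The **loop formula** of $X\subseteq\mathcal B_P$ is

$$\mathbb{LF}(X,P)=\mathcal I\Big(\max_{a\in X}a,\ \max_{r\in R^-_P(X)}B(r)\Big),$$

where $\mathcal I$ is any residual implicator. The theory $\mathbb{LF}(P)$ consists of the formulas $\mathbb{LF}(L,P)$ for the *loops* $L$ of $P$.

Given $I$, call $X$ **violated** if $I\not\models\mathbb{LF}(X,P)$. Put $t=\max_{a\in X}I(a)$. By (1), $X$ is violated iff $t>0$ and $I(B(r))<t$ for all $r\in R^-_P(X)$. Equivalently, $X$ is violated iff

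$$t>0,\ \text{ and every rule } r \text{ with } H(r)\in X \text{ and } I(B(r))\ge t \text{ has } B^+(r)\cap X\ne\emptyset. \tag{4}$$

A rule with head in $X$ and $I(B(r))\ge t>0$ meets neither condition 2 nor condition 3 of Definition 1. If $X$ is unfounded, it must therefore meet condition 1. Hence

$$\text{every unfounded set that meets } supp(I) \text{ is violated.} \tag{5}$$

Violated sets are nonempty. Since $\mathcal B_P$ is finite, each of them contains a **minimal** violated set, that is, one with no violated proper subset.

**Lemma 1.** *Let $I$ be an interpretation of a FASP program $P$, and let $X$ be a minimal violated set.*

*(a) $I$ is constant and positive on $X$, and $X$ is unfounded w.r.t. $I$.*

*(b) If $I\models comp(P)$, then $X$ is a loop.*

*Proof.* Let $t>0$ be the maximum of $I$ on $X$. Take any $a\in X$ with $I(a)=t$, and put

$$Y=\{b\in X\mid I(b)=t\ \text{ and there is a path from } a \text{ to } b \text{ inside } X\}.$$

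Paths of length $0$ are allowed here, so $a\in Y$.

Let $r$ be a rule with $H(r)\in Y$ and $I(B(r))\ge t$. By (4) there is some $b\in B^+(r)\cap X$. The edge from $H(r)$ to $b$ makes $b$ reachable from $a$ inside $X$, and (2) gives $t\le I(B(r))\le I(b)\le t$. Thus $b\in Y$. So $Y$ satisfies (4) as well, and minimality gives $Y=X$.

(a) Since $Y=X$, we have $I(u)=t$ for all $u\in X$. Now (4) says that every rule with head in $X$ meets condition 1 or 2 of Definition 1.

(b) By (a), any atom of $X$ can serve as $a$, so every atom of $X$ reaches every other inside $X$. If $|X|\ge2$, each atom also returns to itself through another one, and $X$ is a loop. If $X=\{a\}$, then (3) gives a rule $r\in P_a$ with $I(B(r))\ge t$, and (4) gives $a\in B^+(r)$. Again $X$ is a loop. ∎

The two parts of the lemma yield the two directions of Theorem 1.

**Proposition 1 (Completeness).** *If $I$ is an answer set of a FASP program $P$, then $I\models comp(P)\cup\mathbb{LF}(P)$.*

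*Proof.* By Lemma 1(a), a minimal violated set would be a nonempty unfounded subset of $supp(I)$. Hence no set is violated, and in particular $I\models\mathbb{LF}(P)$. As $R^-_P(\{a\})\subseteq P_a$, the loop formulas of the singletons give (3). Since $I$ is a model of $P$, it follows that $I\models comp(P)$. ∎

**Proposition 2 (Soundness).** *If $P$ is a FASP program and $I\models comp(P)\cup\mathbb{LF}(P)$, then $I$ is an answer set of $P$.*

*Proof.* Since $I\models comp(P)$, it is a model of $P$. An unfounded set meeting $supp(I)$ would be violated by (5). By Lemma 1(b) it would then contain a violated loop, contradicting $I\models\mathbb{LF}(P)$. ∎

This completes the proof of Theorem 1. The case $\mathbb{LF}(P)=\emptyset$ is the fuzzy version of the theorem of Fages (1994), which Janssen et al. prove separately as their Proposition 3.

**Corollary 1.** *The answer sets of a FASP program without loops are the models of its completion.*

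The rest of this section concerns the fuzzy ASSAT procedure, which tests candidate answer sets by a fixpoint computation.

**Definition 5 (Reduct and consequence operator; see Janssen et al. 2012).** The **reduct** $r^I$ of a rule $r$ replaces each $\mathcal N(c)$ in its body by the constant $\mathcal N(I(c))$. The operator $\Pi_{P^I}$ acts on interpretations of $P$ by

$$\Pi_{P^I}(K)(a)=\max_{r\in P_a}K(B(r^I)).$$

A monotone map $f$ on a complete lattice has a least fixpoint, and this lies below every $x$ with $f(x)\le x$ (Tarski 1955). The operator $\Pi_{P^I}$ is monotone, and we denote its least fixpoint by $\Pi^*_{P^I}$.

**Lemma 2.** *Let $I$ be a model of a FASP program $P$. Put $J=\Pi^*_{P^I}$ and $D=supp(I\ominus J)$. Then $J\subseteq I$, and $D$ is an unfounded subset of $supp(I)$ that contains every minimal violated set.*

*Proof.* Since $I$ is a model and $I(B(r^I))=I(B(r))$, we have $\Pi_{P^I}(I)\subseteq I$. Hence $J\subseteq I$, and $J$ agrees with $I$ outside $D$. Clearly $D\subseteq supp(I)$. If $u\in D$, $r\in P_u$ and $B^+(r)\cap D=\emptyset$, then

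$$I(B(r))=J(B(r^I))\le J(u)<I(u).$$

So $D$ is unfounded.

Let $X$ be a minimal violated set, and put $e=\max_{r\in R^-_P(X)}I(B(r))$. By Lemma 1(a), $I(a)>e$ for all $a\in X$. Let $K$ equal $e$ on $X$ and $I$ elsewhere, so that $K\subseteq I$. Consider an atom $a$ and a rule $r\in P_a$.

- If $a\notin X$, then $K(B(r^I))\le I(B(r))\le I(a)=K(a)$.
- If $r\in R^-_P(X)$, then $K(B(r^I))\le I(B(r))\le e=K(a)$.
- Otherwise $a\in X$ and $B^+(r)$ meets $X$, so (2) gives $K(B(r^I))\le e=K(a)$.

Thus $\Pi_{P^I}(K)\subseteq K$. It follows that $J\subseteq K$, and so $X\subseteq D$. ∎

**Proposition 3.** *A model $I$ of a FASP program $P$ is an answer set iff $I=\Pi^*_{P^I}$.*

*Proof.* By Lemma 2, the equality holds iff $D=\emptyset$. If $I$ is an answer set, the unfounded set $D\subseteq supp(I)$ is empty. Conversely, if $D=\emptyset$, then no set is violated by Lemma 2, and $I$ is an answer set by (5). ∎

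This is Proposition 1 of Janssen et al., with one hypothesis made explicit: their proof assumes that $I$ is a model, although their statement does not. The hypothesis is needed because the operator ignores constraints. For $P=\{a\leftarrow1,\ 0\leftarrow a\}$, the interpretation $I=\{a^1\}$ equals $\Pi^*_{P^I}$ but is not a model.

The last statement is their Proposition 6.

**Proposition 4.** *Let $P$ be a FASP program. If $I\models comp(P)$ and $I\ne\Pi^*_{P^I}$, then some loop $L\subseteq supp(I\ominus\Pi^*_{P^I})$ is violated.*

*Proof.* By Lemma 2, $D$ is a nonempty unfounded subset of $supp(I)$, so it is violated by (5). A minimal violated subset of $D$ is a loop by Lemma 1(b). ∎

Given a model finder for the fuzzy logic in question and a way to compute $\Pi^*_{P^I}$, the procedure can be run as follows.

1. Set $\Theta=comp(P)$.
2. Find a model $I$ of $\Theta$. If there is none, report that $P$ has no answer set.
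3. If $I=\Pi^*_{P^I}$, return $I$. Otherwise add to $\Theta$ the formula of a violated loop contained in $supp(I\ominus\Pi^*_{P^I})$, and go to step 2.

The two possible outputs are correct by Propositions 1 and 3, and the required loop exists by Proposition 4. Each repetition adds a new member of the finite set $\mathbb{LF}(P)$, so the procedure terminates.

## 6 Example: a minimal violated set

For the program $P_0$ of Example 1, the formulas of the three loops express

$$\max(a,b)\le\max(0.4,c),\qquad \max(b,c)\le a,\qquad \max(a,b,c)\le0.4.$$

The interpretation $I_1$ satisfies them and the completion, so it is an answer set. The interpretation $I_2$ shows why Lemma 1 needs minimality.

| Set violated by $I_2$ | Loop? | Unfounded? |
|---|---|---|
| $\{a,b,c\}$ | yes | no, because of $r_1$ |
| $\{b,c,d\}$ | no, since no edge enters $d$ | yes |
| $\{b,c\}$, which is minimal | yes | yes |

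Suppose the procedure first finds $I_2$. The least fixpoint for the reduct is $I_1$, so $D=\{b,c,d\}$, and the formula of $\{b,c\}$ is added. Together with the completion, it forces $a=b=c$ and $a=\max(0.4,a-0.5)$. The only remaining model is $I_1$.

## 7 Discussion

The original proof of Theorem 1 rests on five auxiliary results, namely Lemmas 2–5 and Proposition 2 of Janssen et al. (2012). The table shows what replaces each step. Numbers in the middle column refer to their paper.

| Step | Original proof | Present proof |
|---|---|---|
| Answer sets satisfy the completion | They are fixpoints of the consequence operator (Lemma 2, Proposition 2) | Singletons are not violated |
| A violated loop yields an unfounded set | A threshold set and three cases (Proposition 4) | Take a minimal violated subset |
| An unfounded set yields a violated loop | Successors exist (Lemma 4), so loops exist (Lemma 3); contracting maximal loops gives a terminal one (Lemma 5); its formula fails (Proposition 5) | Take a minimal violated subset |

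The saving comes from the choice of the class over which we minimize. The violated sets include both kinds of obstruction: violated loops, and unfounded sets that meet the support. In a model of the completion, their minimal members are of both kinds at once. The only set that has to be constructed is $Y$ in Lemma 1.

The proof also isolates the role of t-norms. Once formulas are read as inequalities through (1), Theorem 1 uses only property (2) of the bodies, and uses it once. Without (2) the theorem can fail. Let $\mathcal S_l(x,y)=\min(1,x+y)$ be the Łukasiewicz t-conorm, and consider

$$b\leftarrow0.3,\qquad b\leftarrow\mathcal T_m(a,0.3),\qquad a\leftarrow\mathcal S_l(b,b).$$

The model $\{a^{0.6},b^{0.3}\}$ has no nonempty unfounded set: the first rule excludes $b$ from such a set, and the third then excludes $a$. Yet it violates the formula of the loop $\{a,b\}$, which demands $\max(a,b)\le0.3$. Janssen et al. discuss further difficulties caused by t-conorms.

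## 8 Related Work

Theorem 1, Corollary 1, Propositions 3 and 4, and the fuzzy ASSAT procedure are due to Janssen et al. (2012), whose paper extends Janssen et al. (2008). We know of no earlier proof of Theorem 1 other than theirs. Two of their ideas are used here. Their completeness proof already applies (2) to stay among atoms of high degree, and the verification that $D$ is unfounded in Lemma 2 is theirs.

The closest methods come from Boolean ASP. Lee (2005) extended loop formulas to arbitrary sets of atoms, treated the completion through singletons, and connected loop formulas with unfounded sets. Building on Gebser and Schaub (2005), Gebser et al. (2011, Proposition 4 and Theorem 2) showed that the loop formula of any nonempty set follows from that of an elementary loop inside it, and that minimal nonempty unfounded sets are elementary loops. In their terminology every singleton is a loop. The idea that minimality forces strong connectivity therefore belongs to this earlier work. Likewise, lowering $I$ on $X$ in Lemma 2 adapts the classical step of deleting an unfounded set from a model.

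What the present proof adds is that the same minimal choice also forces all degrees in the set to be equal. This closes the gap between violation and unfoundedness, which has no Boolean counterpart. It costs one extra condition, $I(b)=t$, in the definition of $Y$.

Later work on FASP includes other characterizations of answer sets. Alviano and Peñaloza (2013) use fuzzy unfounded sets to compute bounds on answer sets. Alviano and Peñaloza (2015) give translations into satisfiability modulo theories, among them an ordered completion that also depends on (2). It uses additional rank variables in place of loop formulas. Kettmann et al. (2025) reconstruct fuzzy stable models within approximation fixpoint theory.

## 9 Conclusion

For finite FASP programs with t-norm bodies, both directions of the loop formula theorem follow from one observation. In a violated set, take an atom of maximal degree. The atoms of that degree which it reaches inside the set again form a violated set. A minimal violated set is therefore unfounded and, in a model of the completion, a loop. Together with Tarski's fixpoint theorem, the same lemma also justifies the fuzzy ASSAT procedure.
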